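# A Short Proof of Rapid Mixing for Adsorbing Staircase Walks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Give each staircase walk (Dyck path) of length $2n$ the weight $\lambda^k$, where $k$ counts its contacts with the $x$-axis. Martin and Randall proved that the mountain/valley Markov chain for these weights is rapidly mixing for every fixed $\lambda>0$. We give a short, elementary proof that treats all $\lambda$ together. A walk can be drawn from independent random numbers in such a way that changing one number at most swaps two steps of the walk. The Efron–Stein inequality and a count of paths then show that the spectral gap is at least $1/(16n^4)$. A sharper bound is already known; the contribution here is the simplicity of the argument.

## 1. Introduction

### 1.1. The model

A *staircase walk* joins $(0,0)$ to $(2n,0)$ by steps $U=(1,1)$ and $D=(1,-1)$ and has nonnegative height throughout. We write walks as words in $U$ and $D$, and let $\Omega$ be the set of all of them, with $n\ge2$. Let $k(\sigma)$ be the number of contacts of $\sigma$ with the $x$-axis, not counting the final point. For $\lambda>0$, the Gibbs measure is
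$$\pi(\sigma)=\lambda^{k(\sigma)}/Z,\qquad Z=\sum_{\sigma\in\Omega}\lambda^{k(\sigma)} .$$
When $\lambda>1$ the axis attracts the walk, which is then called *adsorbing*.

The mountain/valley chain samples from $\pi$ by local moves $UD\leftrightarrow DU$. For $\lambda\le1$ it can be analyzed by coupling [11, 14]. For $\lambda>1$ the natural coupling can drive neighboring walks apart near the axis.

Martin and Randall [11] gave the first polynomial bound for $\lambda>1$. They prove a decomposition theorem and apply it twice, to an auxiliary chain. They also analyze a particle system with Catalan weights and make two comparisons between chains.

Caputo, Martinelli and Toninelli [2] later showed that, for every $\lambda$, the continuous-time chain mixes in time $O(n^2\log n)$, which amounts to $O(n^3\log n)$ updates. Theirs is the simplest earlier proof we know. It follows Wilson's sine-weighted area [14] under a monotone coupling of the dynamics. The axis adds two correction terms to the drift, of opposite signs when $\lambda>1$, and these are controlled using monotonicity and FKG inequalities.

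### 1.2. Our results

We reprove the theorem of Martin and Randall, with an explicit bound. For all $\lambda>0$, $n\ge2$ and $0<\varepsilon<1$, the mountain/valley chain has mixing time
$$\tau(\varepsilon)=O\big(n^5(1+|\ln\lambda|)+n^4\ln(1/\varepsilon)\big).$$
We do not recover the sharper exponent of [2].

The proof has three steps.

1. Draw a walk from $\pi$ from left to right. A short induction shows that being higher never makes the next step more likely to be $U$.
2. Use one uniform random number for each step. By step 1, changing one number at most swaps a $U$ with a $D$. The Efron–Stein inequality therefore bounds the variance of any function by its changes under swaps.
3. Carry out each swap by turning valleys into mountains. The weight is monotone along the way, so $\lambda$ never enters the estimate.

The value of $\lambda$ matters only in two lines of the induction. We need no decomposition, no coupling of the dynamics, no correlation inequality and no formula for the number of walks. The only result quoted without proof is the standard bound on the mixing time in terms of the spectral gap.

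The proof occupies Sections 4 and 5. Section 6 is a supplement, which deduces rapid mixing for the auxiliary chain of [11] as well.

Several ingredients have precedents.

- Variance bounds obtained by coupling conditional distributions, and then joining the coupled states by local moves, appear in Chazottes, Redig and Völlering [3]. They also underlie the transport flows of Chen et al. [4], which are applied to triangulations in [1].
- Step 2 is a left-to-right version of the stochastic covering property [9, 12].
- For $\lambda=1$, swaps on Dyck paths were analyzed through matroids by Cohen, Tetali and Yeliussizov [6]. See [5] for sharp results on that chain.
- Step 3 is a comparison in the manner of Diaconis and Saloff-Coste [7], using the usual expression of a transposition by adjacent ones.

What we add is the observation that the adsorbing measure admits the one-swap coupling of step 2 for every $\lambda$, and that rapid mixing follows directly.

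## 2. The Markov chain on $\Omega$

An *inversion at $\ell$* exchanges letters $\ell$ and $\ell+1$ of a walk, when they differ. Replacing a valley $DU$ by a mountain $UD$ raises one vertex by $2$ and leaves the others in place.

**One step of the chain $\mathcal M$, from $\sigma$:**

1. Choose $\ell\in\{1,\dots,2n-1\}$ uniformly.
2. If an inversion at $\ell$ is possible and gives a walk $\sigma'\in\Omega$, move to $\sigma'$ with probability $\dfrac{\pi(\sigma')}{2(\pi(\sigma)+\pi(\sigma'))}$.
3. Otherwise remain at $\sigma$.

The probability in step 2 is $\frac{\lambda}{2(1+\lambda)}$ if a contact is created, $\frac1{2(1+\lambda)}$ if one is destroyed, and $\frac14$ otherwise. The transition matrix $P$ is reversible with respect to $\pi$. It is also *lazy*, meaning that $P(\sigma,\sigma)\ge\frac12$. If $\sigma,\sigma'\in\Omega$ differ by an inversion, then
$$\pi(\sigma)P(\sigma,\sigma')\ \ge\ \frac{\min\{\pi(\sigma),\pi(\sigma')\}}{8n}. \tag{1}$$

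**Remark.** We use only reversibility, laziness and (1). The proof therefore also covers the usual variants, such as lazy Metropolis updates, or leaving out the frozen positions $\ell=1$ and $\ell=2n-1$.

## 3. Mixing machinery

### 3.1. The spectral gap

The mixing time $\tau(\varepsilon)$ is the least $t$ such that $P^t(\sigma,\cdot)$ is within total variation distance $\varepsilon$ of $\pi$ for every $\sigma$. The chain is *rapidly mixing* if $\tau(\varepsilon)$ is at most a polynomial in $n$ and $\ln(1/\varepsilon)$. For $f:\Omega\to\mathbb R$, put
$$\mathcal E(f)=\sum_{\{\sigma,\sigma'\}}\pi(\sigma)P(\sigma,\sigma')\,\big(f(\sigma)-f(\sigma')\big)^2,$$
where the sum is over unordered pairs.

**Theorem 3.1** (see [10, Chapters 12 and 13]). *Let $P$ be a lazy chain on a finite set, reversible with respect to $\pi$, and suppose $\pi_*=\min_\sigma\pi(\sigma)>0$. If $\operatorname{Var}_\pi f\le A\,\mathcal E(f)$ for all $f$, then the spectral gap of $P$ is at least $1/A$, and for $0<\varepsilon<1$,*
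$$\tau(\varepsilon)\le\Big\lceil A\ln\frac1{\varepsilon\pi_*}\Big\rceil .$$

### 3.2. The Efron–Stein inequality

**Theorem 3.2** ([8, 13]). *Let $F$ be a bounded function of independent random variables $u_1,\dots,u_N$. Let $\mathbb E_i$ denote averaging over $u_i$ alone, and let $F^{(i)}$ be the value of $F$ when $u_i$ is replaced by an independent copy. Then*
$$\operatorname{Var}F\ \le\ \sum_i\mathbb E(F-\mathbb E_iF)^2\ =\ \frac12\sum_i\mathbb E\big(F-F^{(i)}\big)^2 .$$

**Proof.** By independence, the $i$th increment of the martingale $\mathbb E[F\mid u_1,\dots,u_i]$ equals $\mathbb E[F-\mathbb E_iF\mid u_1,\dots,u_i]$. The increments are orthogonal, so Jensen's inequality gives the bound. The equality holds because $F$ and $F^{(i)}$ are independent and identically distributed given $(u_j)_{j\ne i}$. $\square$

## 4. Drawing a walk from left to right

### 4.1. A combinatorial look at one step

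With $m$ steps remaining, the height of a walk lies in
$$H_m=\{h:\ 0\le h\le m,\ h\equiv m \bmod 2\}.$$
Let $W_m(h)$ be the total weight of the nonnegative $m$-step paths from height $h$ to height $0$, where each step leaving the axis contributes a factor $\lambda$. Thus $W_m(h)>0$ for $h\in H_m$, and $W_m(h)=0$ for $h>m$. Also $W_0(0)=1$ and $W_{2n}(0)=Z$. For $m\ge1$,
$$W_m(0)=\lambda W_{m-1}(1),\qquad W_m(h)=W_{m-1}(h-1)+W_{m-1}(h+1)\quad(h\ge1). \tag{2}$$

For $h\in H_m$, put $r_m(h)=W_m(h+2)/W_m(h)$. The next lemma says that $W_m$ is log-concave on $H_m$. Inductive proofs of log-concavity are common for triangular arrays; see, for example, [15].

**Lemma 4.1.** *For every $m\ge0$, the function $r_m$ is nonincreasing on $H_m$ and satisfies $(\lambda-1)r_m\le1$.*

**Proof.** We always have $r_m(m)=0$, which settles $m\le1$. Let $m\ge2$, assume the lemma for $r=r_{m-1}$, and take $h\in H_m$ with $h\le m-2$.

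If $h\ge1$, then by (2),
$$r_m(h)=\frac{W_{m-1}(h-1)\,r(h-1)+W_{m-1}(h+1)\,r(h+1)}{W_{m-1}(h-1)+W_{m-1}(h+1)} .$$
This is a weighted average, so $r(h-1)\ge r_m(h)\ge r(h+1)$ and $(\lambda-1)r_m(h)\le1$.

If $h=0$, then (2) gives $r_m(0)=(1+r(1))/\lambda$. The hypothesis $(\lambda-1)r(1)\le1$ rearranges both to $r_m(0)\ge r(1)$ and to $(\lambda-1)r_m(0)\le1$.

Together with $r_m(m)=0$, these inequalities give $r_m(h)\ge r(h+1)\ge r_m(h+2)$ for every such $h$. $\square$

For $m\ge1$ and $h\in H_m$, define the probability of stepping up by $p_m(0)=1$ and
$$p_m(h)=\frac{W_{m-1}(h+1)}{W_m(h)}=\frac{r_{m-1}(h-1)}{1+r_{m-1}(h-1)}\qquad(h\ge1).$$
By Lemma 4.1,
$$p_m(h+2)\le p_m(h)\qquad\text{whenever } h,\,h+2\in H_m. \tag{3}$$

Given $u\in[0,1)^{2n}$, build a walk $X(u)$ from height $0$ as follows. If the height before step $i$ is $h$, take $U$ when $u_i<p_{2n-i+1}(h)$, and take $D$ otherwise. Since $p_m(0)=1$ and $p_m(m)=0$, the result always lies in $\Omega$.

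Now let the $u_i$ be independent and uniform. By (2), a step from $h$ to $h'$ with $m$ steps remaining has probability $W_{m-1}(h')/W_m(h)$, multiplied by $\lambda$ if $h=0$. Along a walk $\sigma$, the product of these probabilities telescopes to $\lambda^{k(\sigma)}/Z$. Hence $X(u)$ has distribution $\pi$.

### 4.2. Changing one random number

A *swap* is a pair of walks in $\Omega$ of the form
$$\{\,a\,D\,w\,U\,b,\quad a\,U\,w\,D\,b\,\},$$
where $a,w,b$ are possibly empty words. An inversion is a swap in which $w$ is empty.

**Lemma 4.2.** *If $u$ and $u'$ differ only in coordinate $i$, then $X(u)$ and $X(u')$ either coincide or form a swap whose first differing letter is the $i$th.*

**Proof.** The first $i-1$ steps agree. If step $i$ also agrees, so do all later steps. Otherwise the two heights differ by $2$ after step $i$.

As long as they differ by $2$, inequality (3) shows that the upper walk can step up only if the lower walk does. So either the walks take the same step, or the lower takes $U$, the upper takes $D$, and they meet. They must meet, because both end at height $0$. From then on they agree. $\square$

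Fix $f:\Omega\to\mathbb R$, and define the *cost* of a pair of walks by
$$c(\sigma,\sigma')=\min\{\pi(\sigma),\pi(\sigma')\}\,\big(f(\sigma)-f(\sigma')\big)^2 .$$

**Corollary 4.3.** $\displaystyle \operatorname{Var}_\pi f\le\sum_{\text{swaps }\{\sigma,\sigma'\}}c(\sigma,\sigma')$.

**Proof.** Let $X=X(u)$, and let $X^{(i)}$ be the walk obtained by resampling $u_i$. Theorem 3.2 gives
$$\operatorname{Var}_\pi f\le\frac12\sum_{\sigma\ne\sigma'}\ \sum_i\Pr\big[X=\sigma,\ X^{(i)}=\sigma'\big]\,\big(f(\sigma)-f(\sigma')\big)^2 .$$
By Lemma 4.2, an ordered pair $(\sigma,\sigma')$ contributes only if it is a swap, and then for at most one $i$. Both $X$ and $X^{(i)}$ have distribution $\pi$, so the probability in that term is at most $\min\{\pi(\sigma),\pi(\sigma')\}$. The two orderings of each swap cancel the factor $\frac12$. $\square$

## 5. From swaps to inversions

### 5.1. Routing a swap

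Consider a swap $\sigma=aDwUb$, $\sigma'=aUwDb$. Mark the displayed $D$ and $U$ of $\sigma$, and let $i<j$ be their positions. We go from $\sigma$ to $\sigma'$ in two stages:
$$a\,\mathbf D\,w\,\mathbf U\,b\ \longrightarrow\ a\,\mathbf U\,\mathbf D\,w\,b\ \longrightarrow\ a\,\mathbf U\,w\,\mathbf D\,b .$$
First slide the marked $U$ left to position $i$, one place at a time. Then slide the marked $D$ right to position $j$. Passing an equal letter does not change the word. The remaining exchanges form the *route* of the swap.

**Lemma 5.1.**

1. *The route consists of fewer than $2n$ inversions, all distinct.*
2. *Every word $\xi$ on the route lies in $\Omega$ and satisfies $\pi(\xi)\ge\min\{\pi(\sigma),\pi(\sigma')\}$.*
3. *Each inversion $\{\xi,\xi'\}$ lies on at most $n^2$ routes.*

**Proof.** Moving a $U$ left or a $D$ right can only replace $DU$ by $UD$. So every move raises one vertex by $2$, and the route stays in $\Omega$ and never repeats a walk. The walk $\sigma'$ is higher than $\sigma$ by $2$ at exactly $j-i$ vertices and agrees with it elsewhere. Hence there are $j-i<2n$ moves.

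Raising a vertex cannot create a contact. Thus $k$, and therefore $\pi$, is monotone along the route. This proves parts 1 and 2.

For part 3, suppose $\xi'$ is obtained by raising the valley of $\xi$ at $\ell$. A route using this move has $i\le\ell<j$, which leaves at most $\ell(2n-\ell)\le n^2$ choices of $(i,j)$. Each choice determines where the marked letters are in $\xi$:

- If letter $i$ of $\xi$ is $D$, the move belongs to the first stage, and the marks are at $i$ and $\ell+1$.
- If letter $i$ of $\xi$ is $U$, the move belongs to the second stage, and the marks are at $i$ and $\ell$.

Deleting the marked letters from $\xi$ leaves $awb$. Together with $i$ and $j$, this determines the swap. $\square$

### 5.2. Mixing for $\mathcal M$

**Theorem 5.2.** *For every $\lambda>0$ and $n\ge2$, the spectral gap of $\mathcal M$ is at least $1/(16n^4)$, and for $0<\varepsilon<1$,*
$$\tau(\varepsilon)\le\Big\lceil16n^4\Big(n\ln4+n|\ln\lambda|+\ln\frac1\varepsilon\Big)\Big\rceil .$$
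*In particular, $\mathcal M$ is rapidly mixing for every fixed $\lambda>0$.*

**Proof.** By the Cauchy–Schwarz inequality and parts 1 and 2 of Lemma 5.1, the cost of a swap is at most $2n$ times the total cost of the inversions on its route. Sum over all swaps, using Corollary 4.3 and part 3 of the lemma. This gives
$$\operatorname{Var}_\pi f\ \le\ 2n^3\sum_{\text{inversions }\{\xi,\xi'\}}c(\xi,\xi'). \tag{4}$$
By (1), the right side is at most $16n^4\,\mathcal E(f)$.

Finally, $|\Omega|\le4^n$ and $1\le k(\sigma)\le n$, so $\pi_*\ge4^{-n}e^{-n|\ln\lambda|}$. Theorem 3.1 completes the proof. $\square$

## 6. Supplement: the chain with propeller moves

Martin and Randall reach $\mathcal M$ by first proving rapid mixing for an auxiliary chain $\widehat{\mathcal M}$ [11, Theorem 6.8]. We had no need of that chain, but its rapid mixing can be recovered from (4). It has three kinds of moves:

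- inversions that preserve $k$;
- the inversion at $\ell=2$;
- *propeller moves* $DUUD\leftrightarrow UDDU$, on four steps that start at height $1$.

Fix $\lambda$. We use only that $\widehat{\mathcal M}$ is lazy and reversible with respect to $\pi$, and that each move has probability at least $\delta/n$ for some $\delta=\delta(\lambda)>0$. Write $x\lesssim y$ if $x\le q(n)\,y$ for a polynomial $q$ depending only on $\lambda$. For $S\subseteq\Omega$, let $f_S$ be the unweighted mean of $f$ on $S$, and put
$$V(S)=\sum_{\sigma\in S}(f(\sigma)-f_S)^2,\qquad G(S)=\sum_{\text{moves }\{\sigma,\sigma'\}\subseteq S}(f(\sigma)-f(\sigma'))^2 .$$

An *excursion* is a word $UAD$, where $A$ is a possibly empty staircase walk. Every walk factors uniquely into excursions. Fix possibly empty staircase walks $\alpha,\beta$ of total length $2n-2m$, where $m\ge2$. For $1\le t<m$, let $S_t$ be the set of walks $\alpha ee'\beta$, where $e$ and $e'$ are excursions of lengths $2t$ and $2m-2t$. When $\alpha$ is empty, also let $S_0$ be the set of walks $e\beta$, where $e$ is an excursion of length $2m$. Call the union of these sets a *window*.

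**Lemma 6.1.** *Every window $S$ satisfies $V(S)\lesssim G(S)$.*

**Proof.** Removing the outer letters of the variable excursions identifies $S_t$ with a product of at most two spaces of staircase walks. Inversions in a factor preserve $k$. So (4) with $\lambda=1$, combined with Theorem 3.2, gives $V(S_t)\lesssim G(S_t)$.

The sets $S_t$ and $S_{t+1}$ are joined by the following pairwise disjoint moves, where $A$ and $B$ range over staircase walks of the appropriate lengths:
$$\alpha\,UA\,(DUUD)\,BD\,\beta\ \leftrightarrow\ \alpha\,UA\,(UDDU)\,BD\,\beta\qquad(t\ge1),$$
$$U(UD)BD\,\beta\ \leftrightarrow\ U(DU)BD\,\beta\qquad(t=0).$$
In terms of Catalan numbers, there are $C_{t-1}C_{m-t-2}$ and $C_{m-2}$ such moves, respectively. Since $C_s\ge4^s/((s+1)(2s+1))$, each count is $\gtrsim4^m\ge|S|$. For each such move, with $\sigma\in S_t$ and $\sigma'\in S_{t+1}$,
$$(f_{S_t}-f_{S_{t+1}})^2\le3\big[(f_{S_t}-f(\sigma))^2+(f(\sigma)-f(\sigma'))^2+(f(\sigma')-f_{S_{t+1}})^2\big].$$
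Summing over the moves gives $|S|\,(f_{S_t}-f_{S_{t+1}})^2\lesssim G(S)$. There are at most $n$ values of $t$, so
$$V(S)\le\sum_t\big[V(S_t)+|S_t|\,(f_{S_t}-f_{S_1})^2\big]\lesssim G(S).\qquad\square$$

**Theorem 6.2.** *For every fixed $\lambda>0$, the chain $\widehat{\mathcal M}$ is rapidly mixing.*

**Proof.** Let $\widehat{\mathcal E}$ be the form $\mathcal E$ for this chain. By (4), Theorem 3.1 and the bound on $\pi_*$ above, it suffices to show that the total cost of all inversions is $\lesssim\widehat{\mathcal E}(f)$. This is immediate for the inversions that preserve $k$.

Any other inversion merges two consecutive excursions of a walk, say the $s$th and the $(s+1)$st. Simulate it by at most $3n$ *jumps*: carry these two excursions to the front by exchanging neighboring excursions, merge them there, and carry the result back. Both ends of each jump lie in a common window. Along the simulation, and also within any window, $k$ varies by at most $1$. By Cauchy–Schwarz, the cost of the inversion is therefore
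$$\lesssim\ \sum_{\zeta\text{ visited}}\ \sum_{\text{windows }S\ni\zeta}\pi(\zeta)\,(f(\zeta)-f_S)^2 .$$

A visited walk $\zeta$ determines the original inversion once we know $s$, the position $\ell$ of the inversion, and the number of jumps already made. So each $\zeta$ is visited $O(n^3)$ times in all. Write $\pi_S=\min_{\zeta\in S}\pi(\zeta)$. The total cost of these inversions is then
$$\lesssim\ \sum_S\pi_SV(S)\ \lesssim\ \sum_S\pi_SG(S)\ \lesssim\ \widehat{\mathcal E}(f).$$
Here we used Lemma 6.1, and then the fact that a walk lies in at most $n^2$ windows. $\square$
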